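\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}[1]{\mathrm{e}^{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PX}{\P_{\X}}
\newcommand{\PY}{\P_{\Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{h^{\textnormal{c}}}
\newcommand{\Sr}{d^{\textnormal{KL}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prob}{Prob}

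\begin{document}

\title{Optimal Rates of Cross-Entropy Estimation\\ for Finite-State Hidden-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract}
We determine how fast a finite cross entropy rate between two stationary, irreducible, finite-state hidden-Markov processes can be estimated from independent samples of length~$N$. Suppose that the reference process has a matrix-product representation with at most $d$ states, that the other process has one of bounded size, and that all nonzero matrix entries are at least a fixed, sufficiently small constant. Then the minimax root-mean-square error is of exact order $N^{-1/(4d-2)}$. Among pairs with equal supports, it is of exact order~$N^{-1/2}$. The same holds for the Kullback--Leibler divergence rate. If uniformity is not required, one estimator that knows nothing about the representations has error $O(N^{-1/2})$ for each pair with finite cross entropy rate. We assume neither identifiability, aperiodicity nor strict positivity.

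\section{Introduction}

We ask how accurately the cross entropy rate between two hidden-Markov processes (HMPs) can be recovered from one sample of each. Barnfield, Grondin, Pozzoli and Raqu\'epas~\cite{BGPRc} showed that a variant of the Ziv--Merhav estimator~\cite{MZ93} is strongly consistent for nondegenerate pairs of HMPs. Their argument gives no rate, but their simulations led them to suggest polynomial convergence. Consistency theorems for other estimators or sources can be found in~\cite{CKV06,BGPR,BGPRb}. Here we identify the best rate that any estimator can have. It is indeed polynomial, and its exponent depends on whether the two processes have the same support.

The alphabet $\cA$ is finite and has at least two letters. We write $|w|$ for the length of a string~$w$ and $X_1^N$ for the first $N$ letters of a process~$\X$. If $\P$ is a stationary law, $\P[w]$ is the probability of starting with~$w$, and $\supp\P$ is the set of strings with $\P[w]>0$. We compare laws, and empirical frequencies, through
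\[
  D(\mu,\nu):=\sup_{|w|\geq1}2^{-|w|}\,\big|\mu[w]-\nu[w]\big|.
\]

\subsection{Entropies}

The \emph{cross entropy rate} of $\Q$ with respect to $\P$ is
\[
  \Sc(\Q|\P):=\lim_{n\to\infty}-\frac1n\sum_{w\in\cA^n}\Q[w]\ln\P[w].
\]
The entropy rate is $h(\Q)=\Sc(\Q|\Q)$, and the \emph{Kullback--Leibler (KL) divergence rate} is $\Sr(\Q|\P)=\Sc(\Q|\P)-h(\Q)$. When $\Q$ is the time reversal of~$\P$, the KL divergence rate is called the \emph{entropy production}. Its estimation is one of the uses of Ziv--Merhav parsing in physics~\cite{RP12}.

\subsection{Hidden-Markov processes}
\label{ssec:hmm}

A \emph{model} is a family $M=(M_a)_{a\in\cA}$ of nonnegative square matrices, indexed by a finite set of hidden states, whose sum is stochastic and irreducible. The hidden chain moves from $s$ to~$t$ and emits~$a$ with probability $M_a(s,t)$. If $\pi$ is its stationary distribution, the law of the output is
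\[
  \P[w]=\pi M_w\one,\qquad M_w:=M_{w_1}\dotsb M_{w_{|w|}}.
\]
By an HMP we always mean a process with such a law. The representation in~\cite{BGPRc}, by a transition matrix~$P$ and an emission matrix~$R$, is the case $M_a(s,t)=R_{s,a}P_{s,t}$.

Let $\cH(d,\delta)$ be the set of models with at most $d$ states whose \emph{nonzero} entries are all at least~$\delta$. We use the same symbol for the set of their laws. The \emph{pattern} of a nonnegative matrix is the Boolean matrix that marks its nonzero entries. The patterns of the matrices $M_a$ are unknown to the statistician. A matrix is \emph{rectangular} if the positions of its nonzero entries form a product set, possibly empty. A product of nonnegative matrices with a rectangular factor is rectangular.

We record three elementary facts about laws in $\cH(d,\delta)$. First, $\pi_s\geq\delta^{d-1}/d$ for all~$s$, which gives the upper decoupling inequality
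\begin{equation}\label{eq:UD}
  \P[uv]\leq d\,\delta^{1-d}\,\P[u]\,\P[v].
\end{equation}
By Kingman's theorem, for any HMP $\Y$ with law $\Q$, the rate $\Sc(\Q|\P)$ exists and
\begin{equation}\label{eq:SMB}
  -\tfrac1n\ln\P[Y_1^n]\to\Sc(\Q|\P)\quad\text{almost surely};
\end{equation}
see~\cite[\S2.1]{BGPRc}. Second, $\Sc(\Q|\P)\leq\ln(1/\delta)$ if $\supp\Q\subseteq\supp\P$, and $\Sc(\Q|\P)=\infty$ otherwise. Third, there is $\epsilon_0=\epsilon_0(\cA,d,\delta)>0$ such that, for $\P,\P'\in\cH(d,\delta)$,
\begin{equation}\label{eq:supp}
  D(\P,\P')<\epsilon_0\quad\Longrightarrow\quad\supp\P=\supp\P'.
\end{equation}
Indeed, only finitely many supports occur, so two distinct ones differ on a string of bounded length.

\subsection{A minimum-distance estimator}
\label{ssec:est}

We fit a model to $X_1^N$ and evaluate its likelihood on~$Y_1^N$. The fit uses frequencies of strings, sorted according to the state of a finite automaton that reads the sample.

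Consider all families $G=(G_a)_{a\in\cA}$ of $m\times m$ Boolean matrices with $m\leq d$, and let $\gamma(w)$ be the list of all the Boolean products~$G_w$. Then $\gamma$ is a morphism onto a finite monoid~$\cG$ with unit~$1$. For each model with at most $d$ states, $\gamma(w)$ determines the pattern of~$M_w$. For $g\in\cG$, let $w^{(g)}$ be the string over $\cG\times\cA$ whose $i$-th letter is $(g\gamma(w_1\dotsb w_{i-1}),w_i)$.

The \emph{extended chain} of a model moves from $(s,g)$ to $(t,g\gamma(a))$ and emits $(g,a)$ with probability $M_a(s,t)$. Its restriction to a recurrent class is a model over $\cG\times\cA$. The stationary distribution of this restriction projects onto~$\pi$, so its law $\tilde\P$ satisfies
\begin{equation}\label{eq:proj}
  \P[w]=\sum_{g\in\cG}\tilde\P[w^{(g)}].
\end{equation}
We call the restriction a \emph{lift} if the recurrent class is accessible from a state of the form~$(s,1)$.

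\begin{definition}\label{def:main}
Let $\tilde\mu_N[u]$ be the number of occurrences of $u$ in $(X_1^N)^{(1)}$, divided by~$N$. Among all lifts of models in $\cH(d,\delta)$, choose one whose law is $D$-closest to~$\tilde\mu_N$; it exists by compactness. Let $\hat\P_N$ be the law of the underlying model, and set
\[
  \hat h_N:=\min\Big\{-\frac1N\ln\hat\P_N[Y_1^N],\ \ln\frac1\delta\Big\}.
\]
\end{definition}

\subsection{Main results}

An estimator is a function of $(X_1^N,Y_1^N)$, where $\X$ and $\Y$ are independent. Its root-mean-square error (RMSE) is its $L^2$ distance to the quantity being estimated.

\begin{theorem}\label{thm:main}
Fix $\cA$, integers $d,d'\geq1$ and $\delta\in(0,1)$. There are constants $C,c>0$ such that the following holds for all $N\geq2$. For $\PX\in\cH(d,\delta)$ and $\PY\in\cH(d',\delta)$, the RMSE of $\hat h_N$ as an estimator of $\Sc(\PY|\PX)$ is at most
\begin{enumerate}
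  \item[a.] $CN^{-1/(4d-2)}$ if $\supp\PY\subseteq\supp\PX$, that is, if $\Sc(\PY|\PX)<\infty$;
  \item[b.] $CN^{-1/2}$ if $\supp\PY=\supp\PX$.
\end{enumerate}
Conversely, if $\delta\leq4^{-d}/\#\cA$, then every estimator has RMSE at least $cN^{-1/(4d-2)}$ for some pair as in Part~a, and at least $cN^{-1/2}$ for some pair as in Part~b.
\end{theorem}

\begin{corollary}\label{cor:KL}
Under the same assumptions, the upper and lower bounds of Theorem~\ref{thm:main} also hold for the estimation of $\Sr(\PY|\PX)$. Moreover, the entropy production can be estimated from a single sample with RMSE $O(N^{-1/2})$, uniformly over the laws in $\cH(d,\delta)$ for which it is finite.
\end{corollary}

A restriction such as the one imposed by $\delta$ is needed for uniformity even when $d=1$: a letter too rare to appear in $X_1^N$ can contribute arbitrarily much to the cross entropy rate. For a fixed pair, neither $\delta$ nor $d$ needs to be known.

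\begin{theorem}\label{thm:univ}
There is a sequence of estimators, depending only on~$\cA$, whose RMSE for $\Sc(\PY|\PX)$ is $O(N^{-1/2})$ for every pair of independent HMPs with $\Sc(\PY|\PX)<\infty$. The implied constant depends on the pair.
\end{theorem}

Most of the work goes into the following deterministic estimate.

\begin{theorem}\label{thm:holder}
Let $\P,\P'$ be the laws of models $M,M'\in\cH(d,\delta)$, and let $\Q\in\cH(d',\delta)$ satisfy $\supp\Q\subseteq\supp\P\cap\supp\P'$. Then, with $C=C(\cA,d,d',\delta)$,
\[
  |\Sc(\Q|\P)-\Sc(\Q|\P')|\leq C\,D(\P,\P')^{1/(2d-1)}.
\]
If $M_u$ and $M'_{u'}$ are rectangular for some $u,u'\in\supp\Q$, the exponent can be replaced by~$1$.
\end{theorem}

The closest precedent concerns finite mixtures. Heinrich and Kahn~\cite{HK18} proved that a mixing distribution with $d$ atoms on the line has minimax rate $N^{-1/(4d-2)}$ and pointwise rate $N^{-1/2}$, under smoothness and strong identifiability assumptions; also see~\cite{WY20}. Our lower bound embeds their moment-matching phenomenon in an HMP, and the thresholding in Theorem~\ref{thm:univ} follows their idea. The main new point is the upper bound: arbitrary noncommuting matrices, with arbitrary zeros, never do worse than a mixture.

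Rates for the recovery of hidden parameters are studied in~\cite{AGN23,PLRH26}. They do not yield Theorem~\ref{thm:main}, since our parameters need not be identifiable. Similarly, results on the regularity of entropy rates and Lyapunov exponents~\cite{Ru79,HM06,Ba26} measure the distance between the matrices. Theorem~\ref{thm:holder} measures the distance between the observable laws, which can be close when the matrices are far apart. Rectangularity is Kaijser's condition from filtering theory~\cite{Ka75}.

Section~\ref{sec:prelim} prepares the proof of Theorem~\ref{thm:holder}, which is given in Section~\ref{sec:proof}. The upper bounds on the RMSE are derived in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}.

\section{Regeneration properties of hidden-Markov processes}
\label{sec:prelim}

In Sections~\ref{sec:prelim} and~\ref{sec:proof}, we work in the setting of Theorem~\ref{thm:holder}, and $\Y$ has law~$\Q$. There are finitely many possibilities for the patterns of the three models, and we fix one. \emph{Constants depend only on these patterns and on~$\delta$}, unless stated otherwise.

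Set $T_w:=M_w\oplus M'_w$, and let $\beta(w)$ be its pattern. Let $\theta$ be the vector of logarithms of the nonzero entries of the matrices~$T_a$. We regard $T_w$ as a function of $\theta$ on the whole Euclidean space, with no stochasticity constraint. The values of $\theta$ that come from our models lie in a fixed cube.

\subsection{A common triangular form}

Fix a hidden state $o$ of the model of~$\Q$. Let $S$ be the set of nonempty strings emitted along paths from $o$ to~$o$. The minimal ideal of the finite semigroup $\beta(S)$ contains an idempotent~$J$, and $\Gamma:=J\beta(S)J$ is a group with unit~$J$; see~\cite[Ch.~3]{Ho95}. Choose $z\in S$ with $\beta(z)=J$ and put
\[
  \cW:=\{zuz:\beta(u)=J\}.
\]
This set is closed under concatenation. The string $z$ plays a role similar to that of the minimal transition blocks of~\cite{AQ13}.

Since $J^2=J$, the relation defined by $J$ is transitive. Its strongly connected classes can therefore be ordered so that all $T_w$ with $w\in\cW$ are block upper triangular. Each diagonal block is either entrywise positive or a $1\times1$ zero block, and we call the class \emph{positive} or \emph{null} accordingly. Let $k\leq2d$ be the number of positive classes.

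Each of $M$ and $M'$ has a positive class, because $z\in\supp\Q$ and a nonzero idempotent is not nilpotent. Under the rectangularity assumption of Theorem~\ref{thm:holder}, we have $k=2$. Indeed, $u$ is a substring of some $w\in S$, and $J\in\beta(S)\beta(w)\beta(S)$. Hence $M_z$ is rectangular, and it has only one positive class. The same goes for~$M'_z$.

For a positive class $b$ and $w\in\cW$, let $T^b_w$ be the diagonal block and $\rho_b(w)$ its spectral radius. Put $\ell_b(w):=\ln\rho_b(w)$ and $\hat T^b_w:=T^b_w/\rho_b(w)$. Since $T^b_{zuz}=T^b_zT^b_uT^b_z$, there is a constant $K$, uniform for $\theta$ in any fixed cube, such that
\begin{equation}\label{eq:K}
  \text{the ratio of any two entries of $T^b_w$ is at most $K$}\qquad(w\in\cW).
\end{equation}
Thus $\hat T^b_w$ stays in a compact set of positive matrices. In particular, the defect
\begin{equation}\label{eq:defect}
  \Delta_b(w,w'):=\ell_b(ww')-\ell_b(w)-\ell_b(w')=\ln\rho\big(\hat T^b_w\hat T^b_{w'}\big)
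\end{equation}
is bounded, where $\rho$ denotes the spectral radius. Note also that $\ell_b(w^m)=m\ell_b(w)$. We set $\ell_b=0$ on the empty string.

\begin{lemma}\label{lem:regen}
There is a decomposition $\Y=Z_0Z_1Z_2\dotsb$ with the following properties.
\begin{enumerate}
  \item[i.] The strings $Z_1,Z_2,\dotsc$ are i.i.d. Their set of possible values $\cZ\subseteq\cW$ depends only on the patterns, and $\Prob\{Z_1=u\}\geq\delta^{|u|}$ for $u\in\cZ$.
  \item[ii.] We have $\Prob\{|Z_i|>n\}\leq C\Exp{-n/C}$ for all $i\geq0$.
  \item[iii.] Every column of $T_{Z_0}$ indexed by a state in a positive class is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Start the hidden chain at~$o$. Stop it the first time that it is at $o$ and the emitted string has the form $uz^4$ with $\beta(zuz)=J$. We claim that every history can be completed to a stopped one in a bounded number of steps. First return to~$o$, and let $w$ be the string emitted so far. Then $\beta(zwz)\in\Gamma$, and its inverse is $\beta(w')$ for some $w'$ in a fixed finite subset of~$S$. Now follow a closed path emitting $zw'z^4$, and take $u=wzw'$. This proves the claim. As each step has probability at least~$\delta$, the stopping time has a uniform exponential tail.

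Run the stationary chain until it reaches $o$, emitting a string~$p$, and then iterate this rule. We obtain $\Y=p\,u_0z^4\,u_1z^4\dotsb$ with i.i.d.\ strings $u_i$, by the strong Markov property. Set $Z_0:=pu_0z^2$, and $Z_i:=z^2u_iz^2$ for $i\geq1$. Properties~i and~ii follow.

For Property~iii, let $q$ be emitted along a path from $o$ to the initial state. Then $qZ_0z^2\in S$ and $\beta(zqZ_0)=J\beta(qZ_0z^2)J\in\Gamma$. Hence $\beta(q'Z_0)=J$ for some string~$q'$, and the columns of $J$ in question are nonzero.
\end{proof}

\subsection{Fluctuations of the log-likelihood}

By~\eqref{eq:defect} and Fekete's lemma, there are numbers $\lambda_b\in[0,\ln(1/\delta)]$ such that
\[
  \psi_b(w):=\ell_b(w)+\lambda_b|w|\quad\text{satisfies}\quad|\E\,\psi_b(Z_1\dotsb Z_n)|\leq C\ \text{ for all }n.
\]
We write $\psi$, $\lambda$ and $\Delta$ for the corresponding vectors in~$\rr^k$. The additivity defect of $\psi$ is again $\Delta$, and $|\psi(w)|\leq C|w|$.

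\begin{lemma}\label{lem:fluct}
The rate $\Sc(\Q|\P)$ is the minimum of $\lambda_b$ over the positive classes of~$M$. Moreover,
\begin{align}
  \E\max_{j\leq N}|\psi(Z_1\dotsb Z_j)|^2&\leq CN,\label{eq:max}\\
  \E\big(\ln\P[Y_1^N]+N\Sc(\Q|\P)\big)^2&\leq CN.\label{eq:fluct}
\end{align}
The corresponding statements hold for $M'$ and~$\P'$.
\end{lemma}

\begin{proof}
The martingale $\E[\psi(Z_1\dotsb Z_N)\mid Z_1,\dotsc,Z_j]$ stays within a constant of $\psi(Z_1\dotsb Z_j)$, so its $j$-th increment is at most $C|Z_j|$. Doob's inequality gives~\eqref{eq:max}. Consequently,
\[
  \Xi:=\ln(N+1)+\max_{0\leq i\leq N}|Z_i|+\max_{j\leq N}|\psi(Z_1\dotsb Z_j)|
\]
satisfies $\E\,\Xi^2\leq CN$. Let $h$ be the minimum in the statement, attained at a class~$b$. It suffices to show that $|\ln\P[Y_1^N]+Nh|\leq C\Xi$.

Let $\nu\geq1$ be minimal with $|Z_0\dotsb Z_\nu|\geq N$. By Lemma~\ref{lem:regen}.iii and~\eqref{eq:K},
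\[
  \P[Y_1^N]\geq\P[Z_0\dotsb Z_\nu]\geq c\,\delta^{|Z_0|}\rho_b(Z_1\dotsb Z_\nu)\geq\Exp{-Nh-C\Xi}.
\]
In the other direction, $\P[Y_1^N]\leq\P[Z_1\dotsb Z_{\nu-1}]$ by stationarity. Expand the triangular product $M_{Z_1}\dotsb M_{Z_{\nu-1}}$ over the nondecreasing sequences of classes, of which there are at most $(N+1)^d$. Each sequence changes class fewer than $d$ times, and these steps have norm at most~$1$. In a nonzero term, the other steps form at most $d$ stretches inside positive classes. A stretch spelling $u$ has norm at most $\Exp{-h|u|+C\Xi}$, and the stretches have total length at least $N-C\Xi$. Hence $\P[Y_1^N]\leq\Exp{-Nh+C\Xi}$.
\end{proof}

\subsection{Smoothness and division}

The next lemma is a form of the usual contraction argument for positive matrices; compare with~\cite{Ru79,HM06}. The $C^s$ norms are taken in $\theta$ over a fixed cube, and $s\geq1$.

\begin{lemma}\label{lem:smooth}
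We have $\|\ell_b(w)\|_{C^s}\leq C_s|w|^s$ for $w\in\cW$. Let $w_1,\dotsc,w_n$ be random elements of $\cW$ with $\E|w_i|^p\leq m_p<\infty$ for all $i$ and~$p$. Then every moment of
\[
  \|\hat T^b_{w_1\dotsb w_n}\|_{C^s}\qquad\text{and of}\qquad\|\Delta(w_1\dotsb w_i,\,w_{i+1}\dotsb w_n)\|_{C^s}
\]
is bounded in terms of its order, $s$ and $(m_p)_p$, independently of $i$ and~$n$.
\end{lemma}

\begin{proof}
Consider the logarithm of a finite sum of exponentials of linear forms with coefficients bounded by~$L$. Its derivatives of order $j\geq1$ are cumulants of those coefficients, so they are bounded by $C_jL^j$. This applies to the logarithms of the entries of $T^b_w$, with $L=|w|$. The spectral radius is smooth and homogeneous on positive matrices, so~\eqref{eq:K} gives the first claim.

Fix a row of $T^b_{w_1\dotsb w_i}$, and let $y_i$ be the vector of logarithms of its entries. We consider it modulo constant vectors, with the oscillation norm. Then $y_i=\Phi_i(\theta,y_{i-1})$, where
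\[
  \Phi_i(\theta,y)(t):=\ln\sum_{t'}\Exp{y(t')}\,T^b_{w_i}(t',t).
\]
The derivatives of $\Phi_i$ of order $j\geq1$ are bounded by $C_j|w_i|^j$. The matrix $\partial_y\Phi_i$ is stochastic. By~\eqref{eq:K}, each of its rows dominates $K^{-1}$ times the probability vector proportional to $\Exp{y}$, so it contracts oscillations by the factor $1-K^{-1}$. Let $a_{i,j}$ be the supremum norm of the $j$-th derivative of~$y_i$. We have $a_{1,j}\leq C_j|w_1|^j$, and the chain rule gives
\[
  a_{i,j}\leq(1-K^{-1})\,a_{i-1,j}+C_j|w_i|^j\Big(1+\sum_{1\leq j'<j}a_{i-1,j'}\Big)^j.
\]
By induction on $j$, the inequalities of H\"older and Minkowski bound all moments of $a_{i,j}$ uniformly in~$i$.

The transposed argument treats columns. We thus control the derivatives of all logarithms of ratios of entries of $T^b_{w_1\dotsb w_n}$. These logarithms stay in a compact set, and $\hat T^b_{w_1\dotsb w_n}$ is a smooth function of them. The claim for $\Delta$ follows from~\eqref{eq:defect}.
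\end{proof}

We will need such bounds in norms that depend on the models and may degenerate. The following lemma provides them.

\begin{lemma}\label{lem:div}
Let $\mathcal F$ be a nonempty family of real-analytic functions on~$\rr^m$. Let $\Omega$ be a bounded open cube and $\Omega_0\subset\Omega$ a compact set. There are $f_1,\dotsc,f_r\in\mathcal F$ and constants $s,C$ such that every $f$ in the ideal of $C^\infty(\Omega)$ generated by $\mathcal F$ satisfies
\[
  |f(x)|\leq C\,\|f\|_{C^s(\Omega)}\max_{i\leq r}|f_i(x)|\qquad(x\in\Omega_0).
\]
\end{lemma}

\begin{proof}
We use two published theorems. By Frisch~\cite[Th\'eor\`eme~I.9]{Fr67}, the ring of germs of real-analytic functions along a compact cube is Noetherian. By Malgrange~\cite[Ch.~VI, \S1]{Ma66}, an ideal of $C^\infty(\Omega)$ generated by finitely many real-analytic functions is closed.

By the first theorem, our ideal $I$ is generated by finitely many $f_i\in\mathcal F$. By the second, $(a_i)\mapsto\sum a_if_i$ is a continuous surjection between the Fr\'echet spaces $C^\infty(\Omega)^r$ and~$I$. The open mapping theorem provides $s$ and $C$ such that every $f\in I$ has a representation with $\sup_{\Omega_0}|a_i|\leq C\|f\|_{C^s(\Omega)}$.
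\end{proof}

\section{Proof of the continuity estimate}
\label{sec:proof}

Suppose that the two cross entropy rates differ by~$t$. We want to detect this on a string of length about~$1/t$. A typical string from $\Q$ is unsuitable, since the numbers $\ell_b$ may fluctuate by about $t^{-1/2}$ on it. We first build a string on which all these fluctuations are bounded. We then show that, along this string, the discrepancy between $\P$ and $\P'$ is amplified only polynomially, with degree~$k-1$.

\begin{lemma}\label{lem:balanced}
There is a finite set $F\subset\cW$, depending only on the patterns and on~$\delta$, with the following property. For every choice of the three models, there are $x_1,x_2,\dotsc\in F$ such that $|\psi(x_i\dotsb x_j)|\leq C$ for all $i\leq j$.
\end{lemma}

\begin{proof}
\emph{Step 1: an adapted norm.} Let $\cZ^+$ be the semigroup generated by~$\cZ$. Treat $\theta$, $\lambda$ and $v\in\rr^k$ as independent variables, and apply Lemma~\ref{lem:div} to the analytic functions $\langle v,\psi(w)\rangle$ with $w\in\cZ^+$. Here $\Omega_0$ contains all relevant $(\theta,\lambda)$ and all $|v|\leq1$. We obtain a finite set $F_0\subset\cZ^+$.

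Return to the true values of $\theta$ and~$\lambda$. Let $V$ be the span of $\psi(F_0)$, and equip it with the Euclidean norm
\[
  \|y\|:=\sup\Big\{\langle v,y\rangle:\sum_{x\in F_0}\langle v,\psi(x)\rangle^2\leq1\Big\}.
\]
We have $|y|\leq C\|y\|$. Lemmas~\ref{lem:smooth} and~\ref{lem:div}, with homogeneity in~$v$, show that $\psi(\cZ^+)\subseteq V$ and that
\begin{equation}\label{eq:adapted}
  \|\psi(w)\|\leq C|w|^s,\qquad\|\Delta(w,w')\|\leq C\|\Delta(w,w')\|_{C^s}\qquad(w,w'\in\cZ^+).
\end{equation}
For the second bound, note that $\langle v,\Delta(w,w')\rangle$ is a linear combination of three members of our family. If $V=\{0\}$, any sequence in $F_0$ works, so assume that $V\neq\{0\}$.

\emph{Step 2: bounded strings move in every direction.} Let $\eta:=(\#F_0)^{-1/2}$. We claim that there is a constant $L\geq\max_{x\in F_0}|x|$ such that, for every linear functional $f$ of norm~$1$ on~$V$, some $x\in\cZ^+$ has $|x|\leq L$ and $\phi(x):=f(\psi(x))\leq-\eta$.

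By the definition of the norm, $\sum_{x\in F_0}\phi(x)^2=1$. We may therefore assume that $\phi(x_0)\geq\eta$ for some $x_0\in F_0$. Write $x_0$ as a concatenation of $r$ elements of~$\cZ$, and fix $m\geq1$. Then $x_0^m$ comes from an $rm$-tuple of probability at least $2p:=\delta^{m|x_0|}$.

Cut $(Z_i)_{i\geq1}$ into packets of $rm$ consecutive terms. Using independent randomness, mark some of the packets equal to this tuple, so that the marks are i.i.d.\ with probability exactly~$p$. Then
\[
  Z_1Z_2\dotsb=R_1x_0^mR_2x_0^m\dotsb,
\]
where the $R_i$ are i.i.d.\ and consist of the unmarked packets, possibly none.

Given the marks, the moments of each $|Z_i|$ are bounded independently of~$m$. Indeed, an unmarked packet is conditioned on an event of probability at least~$\frac12$, and $|Z_i|\leq|x_0|$ in a marked one. Apply~\eqref{eq:adapted} and Lemma~\ref{lem:smooth} at each cut, conditionally on the marks. This gives
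\[
  \E\,\phi(R_1x_0^m\dotsb R_nx_0^m)\geq n\big(\E\,\phi(R_1)+m\eta-C_0\big),
\]
with $C_0$ independent of~$m$.

For fixed models, $f$ and $m$, the left-hand side is~$o(n)$. To see this, write the string as $Z_1\dotsb Z_{\tau_n}$. Both $\tau_n$ and the length of the string are sums of $n$ i.i.d.\ square-integrable variables. On the event $\tau_n\leq2n\E\tau_1$, use~\eqref{eq:max}. On its complement, whose probability tends to zero, use $\phi(w)=O(|w|)$ and the Cauchy--Schwarz inequality.

It follows that $\E\,\phi(R_1)\leq C_0-m\eta\leq-2$ for a suitable constant~$m$. With $m$ fixed, all moments of $|R_1|$ are bounded by constants. By~\eqref{eq:adapted}, we have $\E[|\phi(R_1)|;|R_1|>L]\leq1$ for a constant~$L$. Some value $x$ of $R_1$ thus has $|x|\leq L$ and $\phi(x)\leq-1$, which proves the claim.

\emph{Step 3: steering.} We proceed as in Blackwell's approachability argument~\cite{Bl56}. Let $F:=\{x\in\cZ^+:|x|\leq L\}$. By~\eqref{eq:adapted} and Lemma~\ref{lem:smooth} for deterministic strings, $\|\Delta(w,w')\|\leq C_1$ whenever $w$ and $w'$ are concatenations of elements of~$F$. Fix an integer $q$ with $q\eta\geq C_1+1$.

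Suppose that a prefix $w$ has been built, and let $y=\psi(w)$. Append $q$ copies of the string $x$ given by Step~2 for the scalar product with $y/\|y\|$. If $y=0$, use any $x\in F$. Then
\[
  \|\psi(wx^q)\|\leq\big(\|y\|^2-2q\eta\|y\|+Cq^2\big)^{1/2}+C_1.
\]
This is always at most $\|y\|+C$, and it is at most $\|y\|$ once $\|y\|$ exceeds a constant. Hence $\psi$ is bounded on the prefixes so constructed. By~\eqref{eq:defect}, it is bounded on all $x_1\dotsb x_j$, and then on all $x_i\dotsb x_j$.
\end{proof}

Put $\epsilon:=D(\P,\P')$, which we may assume to be positive, and let $h:=\min_b\lambda_b$, the minimum being over the positive classes of both models.

\begin{lemma}\label{lem:growth}
Let $w=x_1\dotsb x_n$, with the $x_i$ from Lemma~\ref{lem:balanced}. For $0\leq j\leq2d$,
\[
  \big|\P[w^j]-\P'[w^j]\big|\leq C\,\epsilon\,n^{k-1}\,\Exp{-hj|w|}.
\]
\end{lemma}

\begin{proof}
With $\alpha:=(\pi,-\pi')$, we have $\P[u]-\P'[u]=\alpha T_u\one$. On row vectors, consider the norm
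\[
  \xi\mapsto\epsilon|\xi|_1+\sup_{|u|\geq0}2^{-|u|}|\xi T_u\one|.
\]
In this norm, $\alpha$ has size at most $3\epsilon$ and each $T_a$ has operator norm at most~$2$. By John's theorem, it is within a factor $\sqrt{2d}$ of a Euclidean norm $\|\cdot\|_*$. Thus
\begin{equation}\label{eq:star}
  \|\alpha\|_*\leq C\epsilon,\qquad|\xi\one|\leq C\|\xi\|_*,\qquad\|T_u\|_*\leq C2^{|u|}.
\end{equation}

For each class $b$, let $E_b$ be the space of row vectors supported on $b$ and the later classes. These spaces form a flag that is invariant under $T_u$ for $u\in\cW$. Let $H_b$ be the orthogonal complement, for $\|\cdot\|_*$, of the next space of the flag inside~$E_b$. In the decomposition $\bigoplus_bH_b$, the operator $T_u$ is block triangular. Its diagonal block on $H_b$ vanishes if $b$ is null. If $b$ is positive, that block is conjugate to $T^b_u$ by an isomorphism independent of~$u$. Transporting the operator norm gives a norm $\|\cdot\|_b$ on matrices with $\|T^b_u\|_b\leq C2^{|u|}$.

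We claim that
\begin{equation}\label{eq:diag}
  \|T^b_u\|_b\leq C\rho_b(u)\quad\text{for every concatenation $u$ of elements of $F$.}
\end{equation}
Apply Lemma~\ref{lem:div} to the functions $(\theta,\Lambda)\mapsto\langle\Lambda,T^b_x\rangle$ with $x\in\cW$, where $\Lambda$ is a matrix variable. The function $\langle\Lambda,\hat T^b_u\rangle$ belongs to the ideal that they generate, and its $C^s$ norm is bounded by Lemma~\ref{lem:smooth}. So there is a fixed finite set $F_1\subset\cW$ such that
\[
  |\langle\Lambda,\hat T^b_u\rangle|\leq C\max_{x\in F_1}|\langle\Lambda,T^b_x\rangle|
\]
for all $\Lambda$, by homogeneity. Taking the supremum over the dual unit ball of $\|\cdot\|_b$ gives $\|\hat T^b_u\|_b\leq C\max_{x\in F_1}\|T^b_x\|_b\leq C$. This is~\eqref{eq:diag}.

Now write $T_{w^j}$ as a product of $jn$ matrices $T_x$ with $x\in F$. Expand it in the decomposition $\bigoplus_bH_b$, over the nondecreasing sequences of $jn+1$ classes. In a nonzero term, each null class occurs at most once. A sequence is determined by its occupation numbers, whose sum is fixed, so there are at most $Cn^{k-1}$ nonzero terms.

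Each term changes class fewer than $2d$ times. By~\eqref{eq:star} and the finiteness of~$F$, such a step has norm at most $C\Exp{-h|x|}$. The remaining steps form at most $2d$ stretches inside positive classes. The string $u$ spelled by a stretch is a concatenation of at most $2d$ strings $x_i\dotsb x_{i'}$, so $|\psi(u)|\leq C$. By~\eqref{eq:diag}, the stretch has norm at most $C\Exp{-h|u|}$. Altogether, $\|T_{w^j}\|_*\leq Cn^{k-1}\Exp{-hj|w|}$, and~\eqref{eq:star} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
By symmetry, assume that $t:=\Sc(\Q|\P')-\Sc(\Q|\P)>0$. Then $h=\Sc(\Q|\P)$ by Lemma~\ref{lem:fluct}. For $w=x_1\dotsb x_n$, put
\[
  B:=\Exp{h|w|}M_w,\qquad B':=\Exp{h|w|}M'_w.
\]
By Lemma~\ref{lem:balanced} and~\eqref{eq:K}, some diagonal entry of $B$ is at least a constant $c_0\in(0,1]$, while $\rho(B')\leq C\Exp{-tn}$. Fix $\kappa\in(0,1)$ with $(1+dK\kappa)^{2d}\leq\frac32$. Since $t\leq\ln(1/\delta)$, we can choose $1\leq n\leq C/t$ such that $\rho(B')\leq c_0\kappa^{d+1}$.

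Among the $d+1$ numbers $c_0,c_0\kappa,\dotsc,c_0\kappa^d$, there is one, say $r$, such that no diagonal entry of $B$ lies in $[\kappa r,r)$. Call a state \emph{heavy} if its diagonal entry is at least~$r$. There is at least one heavy state. Let $B_0$ be the principal submatrix of $B$ on the other states. The triangular form and~\eqref{eq:K} give $\rho(B_0)\leq dK\kappa r$.

The number $\pi B^j\one$ is a sum over paths with $j$ steps. Let $a_j$ be the contribution of those that visit a heavy state. Inserting a loop at the first heavy state is an injective operation on paths. Therefore
\[
  a_{j+1}\geq r\,a_j,\qquad a_0\geq\min_s\pi_s.
\]

Let $\sum_{j=0}^m\chi_j\zeta^j$ be the monic characteristic polynomial of $B_0\oplus B'$. Then $m\leq2d$ and $|\chi_j|\leq\binom mj(dK\kappa r)^{m-j}$. By the Cayley--Hamilton theorem, this polynomial annihilates both the paths that avoid heavy states and the contribution of~$B'$. Hence
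\[
  \sum_{j=0}^m\chi_j\big(\pi B^j\one-\pi'(B')^j\one\big)=\sum_{j=0}^m\chi_ja_j\geq a_m\big(2-(1+dK\kappa)^m\big)\geq\tfrac12r^{2d}\min_s\pi_s\geq c.
\]
By Lemma~\ref{lem:growth}, the left-hand side is at most $C\epsilon n^{k-1}$. Since $n\leq C/t$, we conclude that $t\leq C\epsilon^{1/(k-1)}$. Finally, $\epsilon\leq1$ and $2\leq k\leq2d$, with $k=2$ under the rectangularity assumption.
\end{proof}

\section{Upper bounds on the error}
\label{sec:upper}

We first show that lifts turn equality of supports into the rectangularity needed for a Lipschitz bound.

\begin{lemma}\label{lem:rect}
Let $\tilde M$ be a lift of a model $M\in\cH(d,\delta)$ with law~$\P$. There is a nonempty $w\in\supp\P$ such that $\tilde M_{w^{(g)}}$ is rectangular for every $g\in\cG$.
\end{lemma}

\begin{proof}
Let $\cR$ be the recurrent class, accessible from $(s_0,1)$. Fix $g$ such that $\cR_g:=\{s:(s,g)\in\cR\}$ is nonempty, and fix a string $p$ with $\gamma(p)=g$. Each $t\in\cR_g$ is reached from $s_0$ by some string with image~$g$. Since $g$ determines the pattern, $M_p(s_0,t)>0$ for all $t\in\cR_g$.

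Given $s\in\cR_g$, choose a nonempty string $q$ with $M_q(s,s_0)>0$. Every string $v_s=(qp)^m$ with $m\geq1$ leads from $s$ to every state of~$\cR_g$. Choose $m$ such that $f:=\gamma(v_s)$ is idempotent. We have $(s,gf)\in\cR$, so recurrence gives $gfy=g$ for some $y\in\cG$. Using $gf=(g\gamma(q))^mg$, we find
\[
  gf=(g\gamma(q))^m\,gfy=gf^2y=g.
\]
Thus $v_s^{(g)}$ leads from $(s,g)$ to all of $\cR_g\times\{g\}$.

Call a row \emph{full} if its support is $\cR_g\times\{g\}$. Consider a product of matrices associated with the strings $v_s^{(g)}$. If a row is nonzero at $(s,g)$, then appending $v_s^{(g)}$ makes that row full. Full rows stay full and zero rows stay zero. Repeating this gives a string $u_g$ over $\cG\times\cA$ whose matrix is nonzero and rectangular.

Now start with a nonempty $w\in\supp\P$, and go through the elements $g'\in\cG$ in turn. If $\tilde M_{w^{(g')}}=0$, do nothing. Otherwise, by irreducibility, extend $w$ so that $w^{(g')}$ remains in the support of the lift and contains~$u_g$. By~\eqref{eq:proj}, the extended string is in $\supp\P$. Later extensions preserve rectangularity.
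\end{proof}

\begin{lemma}\label{lem:lip}
Let $\tilde\P,\tilde\P'$ be the laws of lifts of models in $\cH(d,\delta)$ with laws $\P,\P'$. Let $\Q\in\cH(d',\delta)$. If $\supp\tilde\P=\supp\tilde\P'$ and $\supp\Q=\supp\P$, then
\[
  |\Sc(\Q|\P)-\Sc(\Q|\P')|\leq C\,D(\tilde\P,\tilde\P').
\]
\end{lemma}

\begin{proof}
Form the extended chain of the model of $\Q$, with the same monoid~$\cG$. Let $\tilde\Q$ range over the laws of all its recurrent classes. We claim that
\begin{equation}\label{eq:min}
  \Sc(\Q|\P)=\min_{\tilde\Q}\Sc(\tilde\Q|\tilde\P),
\end{equation}
and likewise for~$\P'$. The inequality ``$\leq$'' holds because $\tilde\Q$ projects onto $\Q$ and $\tilde\P[w^{(g)}]\leq\P[w]$. For the converse, fix~$g$ and let $\Y$ have law~$\Q$. The chain emitting $\Y^{(g)}$ enters a recurrent class in finite time. From then on, its output is absolutely continuous with respect to the corresponding~$\tilde\Q$. Deleting a prefix can only increase a $\tilde\P$-probability. By~\eqref{eq:SMB}, the limit inferior of $-n^{-1}\ln\tilde\P[(Y_1^n)^{(g)}]$ is therefore almost surely at least the minimum in~\eqref{eq:min}. Summing over $g$ as in~\eqref{eq:proj} proves the claim.

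For each $\tilde\Q$, the rates with respect to $\tilde\P$ and $\tilde\P'$ are both finite or both infinite. Consider the finite case. The string $w$ of Lemma~\ref{lem:rect} belongs to $\supp\Q$, so some $w^{(g)}$ belongs to $\supp\tilde\Q$. The same holds for the other lift, since $\supp\P'=\supp\P$. The second part of Theorem~\ref{thm:holder} then applies over the alphabet $\cG\times\cA$, with at most $d\,\#\cG$ and $d'\,\#\cG$ states. Taking minima finishes the proof.
\end{proof}

The next estimate is standard.

\begin{lemma}\label{lem:conc}
Consider a chain as in Section~\ref{ssec:hmm}, with at most $m$ states and nonzero entries at least~$\delta$, but possibly reducible and with any initial distribution. Let $\P_\cR$ be the stationary output law of the recurrent class that it enters. Let $\mu_N$ be the string frequencies in its first $N$ outputs. For every $p\geq2$,
\[
  \|D(\mu_N,\P_\cR)\|_{L^p}\leq C(p,m,\delta)\,N^{-1/2}.
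\]
\end{lemma}

\begin{proof}
The entrance time $\sigma$ has uniformly bounded moments. Fix a length $n$. Using the $N$ strings of length $n$ that start right after times $\sigma,\dotsc,\sigma+N-1$ changes the frequency vector by $O((\sigma+n)/N)$. We may therefore assume that the chain $(S_i)$ is irreducible.

Let $\xi_i$ be the basis vector of $\ell^2(\cA^n)$ indexed by the $n$ outputs following time~$i$, and let $g(S_i)$ be its conditional mean. Along each residue class modulo~$n$, the vectors $\xi_i-g(S_i)$ are martingale differences of norm at most~$2$. By Burkholder's inequality in Hilbert space, their sum over $i<N$ is $O(n\sqrt N)$ in~$L^p$.

The occupation numbers of $(S_i)$ differ from $N\pi$ by $O(\sqrt N)$ in~$L^p$. This follows from the same inequality and the Poisson equation, whose solutions are bounded in terms of expected hitting times. The error on strings of length $n$ is thus $O(n/\sqrt N)$ in~$L^p$. Sum over $n$ with the weights~$2^{-n}$.
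\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The extended chain that emits $\X^{(1)}$ enters a lift of the model of~$\X$. Let $\epsilon_N$ be the distance between the law of this lift and that of the lift chosen in Definition~\ref{def:main}. By minimality and Lemma~\ref{lem:conc}, $\E\,\epsilon_N^2\leq C/N$. By~\eqref{eq:proj}, $D(\hat\P_N,\PX)\leq\#\cG\,\epsilon_N$.

Apply~\eqref{eq:supp} to the lifts. Outside an event of probability at most $C/N$, they have the same support, and so do $\hat\P_N$ and~$\PX$. The exceptional event contributes at most $C/N$ to the mean squared error, because the estimator and its target lie in $[0,\ln(1/\delta)]$.

Outside that event, truncation can only reduce the error. Condition on~$\X$ and apply~\eqref{eq:fluct} to $\hat\P_N$. The conditional mean squared error is at most
\[
  \frac CN+2\,\big|\Sc(\PY|\hat\P_N)-\Sc(\PY|\PX)\big|^2.
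\]
In Part~a, Theorem~\ref{thm:holder} bounds the last term by $C\epsilon_N^{2/(2d-1)}$. Its expectation is at most $CN^{-1/(2d-1)}$, by Jensen's inequality. In Part~b, Lemma~\ref{lem:lip} bounds it by $C\epsilon_N^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:KL}]
By~\eqref{eq:UD}, the joint law of the two halves of a sample is at most a constant times the product of their laws. Bounds on the mean squared error therefore survive when these halves are used in place of independent samples. Theorem~\ref{thm:main}.b then provides an estimator of $h(\PY)=\Sc(\PY|\PY)$ with RMSE $O(N^{-1/2})$, which we subtract from~$\hat h_N$.

The time reversal of a law in $\cH(d,\delta)$ has the model $\pi_tM_a(t,s)/\pi_s$, which lies in $\cH(d,\delta^d/d)$. Since reversal is an involution, finite entropy production forces the two supports to be equal. Apply the preceding argument to the first half of the sample and the reversed second half.
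\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Fix a number of states $m$ and the patterns of a model. The models with exactly these patterns form a semialgebraic set, on which the marginal of length $2m$ is a rational function. This marginal determines the law. Indeed, in the notation of Lemma~\ref{lem:growth}, the spans of $\{\alpha T_u:|u|\leq n\}$ stabilize by $n=2m-1$.

A semialgebraic map has a semialgebraic section over its image. Moreover, the domain of a semialgebraic map is a finite union of $C^1$ cells on each of which the map is~$C^1$. For both facts, see~\cite[Ch.~6, \S1 and Ch.~7, \S3]{vdD98}. The set of marginals is therefore a countable union of compact sets on which a model can be selected in a Lipschitz way. On each such set, the nonzero entries of the selected model are bounded below.

Letting $m$ and the patterns vary, we obtain $D$-compact sets $\mathcal K_1,\mathcal K_2,\dotsc$ that cover all laws of HMPs. The laws in $\mathcal K_i$ have a common support, and for $w$ in that support,
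\begin{equation}\label{eq:Ki}
  |\ln\P[w]-\ln\P'[w]|\leq C_i\big(1+|w|\,D(\P,\P')\big)\qquad(\P,\P'\in\mathcal K_i).
\end{equation}
This follows by comparing the two sums over hidden paths term by term.

Let $\mu_N$ be the string frequencies in $X_1^N$. Choose the least $i\leq N$ with $D(\mu_N,\mathcal K_i)\leq N^{-1/4}$, and let $\check\P$ be a point of $\mathcal K_i$ closest to~$\mu_N$. Output $\min\{-N^{-1}\ln\check\P[Y_1^N],\ln N\}$, or $0$ if there is no such~$i$.

Let $i_*$ be the least index with $\PX\in\mathcal K_{i_*}$. The earlier sets are at positive distance from~$\PX$. For large $N$, the event $D(\mu_N,\PX)\leq N^{-1/4}$ therefore implies $i=i_*$ and $D(\check\P,\PX)\leq2D(\mu_N,\PX)$. By Lemma~\ref{lem:conc} with $p=8$, its complement has probability $O(N^{-2})$, and so contributes $o(1/N)$ to the mean squared error. On the event itself, combine~\eqref{eq:Ki}, Lemma~\ref{lem:conc} and~\eqref{eq:fluct}.
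\end{proof}

\section{Extremal examples}
\label{sec:lower}

We now prove the lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:KL} by Le Cam's two-point method. If two laws of the data have KL divergence at most~$\frac12$, Pinsker's inequality puts them within total variation distance~$\frac12$. If the corresponding targets differ by at least $\eta$, every estimator then has RMSE at least $\eta/4$ under one of them. In each example the law of $\Y$ is fixed, so the argument applies to both $\Sc$ and~$\Sr$.

\paragraph{Nested supports.}
Pick a letter $*\in\cA$ and put $\cA_0:=\cA\setminus\{*\}$. Let $\Y$ be i.i.d.\ and uniform on~$\cA_0$. For $0<\eta\leq1/(12d)$ and $0\leq j\leq2d-1$, set
\[
  r_j:=\tfrac12+j\eta\in[\tfrac12,\tfrac23],\qquad p_j:=4^{1-d}\binom{2d-1}j.
\]
The weights $p_j$ sum to $1$ over the even indices, and also over the odd ones. Each parity gives a model with $d$ states:
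\[
  M_a(i,j)=\frac{r_i}{\#\cA_0}\one_{i=j}\quad(a\in\cA_0),\qquad M_*(i,j)=(1-r_i)\,p_j.
\]
Both models lie in $\cH(d,\delta)$ when $\delta\leq4^{-d}/\#\cA$. The cross entropy rate of $\Y$ is $\ln\#\cA_0-\ln\max_jr_j$, the maximum being over the given parity. The two targets thus differ by at least~$\eta$.

Under either model, $\X$ consists of runs of uniform letters from $\cA_0$, separated by the letter~$*$. The run lengths $n\geq0$ are independent. The first one and the later ones have the respective laws
\[
  \frac{\sum_jp_jr_j^n}{\sum_jp_j/(1-r_j)}\qquad\text{and}\qquad\sum_jp_j(1-r_j)r_j^n,
\]
with sums over the given parity. Both expressions are at least $\frac13\,2^{-n}$. For smooth~$f$, the finite-difference formula gives
\[
  \Big|\sum_{j=0}^{2d-1}(-1)^jp_jf(r_j)\Big|\leq\eta^{2d-1}\sup_{[1/2,\,2/3]}|f^{(2d-1)}|.
\]
Changing parity therefore changes each run-length probability by at most $C\eta^{2d-1}(n+1)^{2d-1}(2/3)^n$. The resulting $\chi^2$ divergence, which dominates the KL divergence, is at most
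\[
  C\eta^{4d-2}\sum_{n\geq0}(n+1)^{4d-2}(8/9)^n\leq C\eta^{4d-2}.
\]
The sample $X_1^N$ is a function of the first $N$ run lengths and of independent uniform letters. Hence the KL divergence between the two laws of the data is at most $CN\eta^{4d-2}$. Taking $\eta=cN^{-1/(4d-2)}$ with $c$ small proves the first lower bound.

\paragraph{Equal supports.}
Let $\Y$ be i.i.d.\ and uniform on~$\cA$. Let $\X$ be i.i.d., with two letters of probabilities $(1\pm u)/\#\cA$ and all others of probability $1/\#\cA$. The cross entropy rate is $\ln\#\cA-(\#\cA)^{-1}\ln(1-u^2)$. For small~$c$, the choices $u=\frac14$ and $u=\frac14+cN^{-1/2}$ give laws of the data with KL divergence at most~$\frac12$. Their targets differ by at least a constant times $N^{-1/2}$. This completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:KL}.

\section{Conclusion}

For models of bounded size whose nonzero entries are at least a small fixed constant, a finite cross entropy rate has minimax error of order $N^{-1/(4d-2)}$, and of order $N^{-1/2}$ when the supports agree. The first example shows the source of the difference. The process $\Y$ may stay forever in a regime that $\X$ visits only briefly, so that decay rates have to be inferred from short excursions.

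Our theorems concern minimum-distance estimators, and give no rate for Ziv--Merhav parsing itself. We have not addressed computational cost, and the constants coming from Lemma~\ref{lem:div} are not explicit. Finally, the exact exponent refers to the size of a matrix-product representation. The first example can be written in the form $(\pi,P,R)$ of~\cite{BGPRc} by adding one state that emits~$*$. For $d\geq2$ hidden states in that form and small enough~$\delta$, our bounds therefore place the minimax rate between $N^{-1/(4d-6)}$ and $N^{-1/(4d-2)}$.

\end{document}
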